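# Default Ambiguity: Tight Approximation Bounds in Regular Loss-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ banks with debts and credit default swaps can have many clearing solutions. Papp and Wattenhofer showed that, for a range of objectives, the best one is NP-hard to approximate within $n^{1-\epsilon}$. We replace this bound by matching upper and lower bounds. We work in networks without default costs where every bank has positive funds, and one solution is supplied with the input.

Our main theorem says that it is hard to distinguish a network that can be cleared with $k$ defaults from a network whose only solution has $n-1$ defaults. This is $\exists\mathbb R$-hard for $k=n^\epsilon$, and it stays intractable for very slowly growing $k$ unless FPT = W[2]. Under that assumption, the best polynomial-time factor is $\Theta(n)$ for minimizing defaults and $n-\Theta(1)$ for maximizing survivors. We also settle five further objectives. For example, unless P = NP, the best factor for unpaid debt is $\Theta(n^4)$ when contracts have unit weight and funds are multiples of $1/4$. Finally, we show that requiring positive funds and also excluding short positions from cycles does not make the solution unique, contrary to an earlier claim, and that minimizing defaults remains hard in this case.

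## 1 Introduction

When a shock hits a financial system, an authority has to determine which banks have failed and what their creditors receive. This is the *clearing problem*. With credit default swaps (CDSs), the obligations themselves depend on who fails, so the same contracts may admit very different outcomes. The authority then has to choose one.

Papp and Wattenhofer [13] proved that this choice is difficult: for every objective they consider, an $n^{1-\epsilon}$-approximation is NP-hard. Their bound is the same for all objectives, and no algorithm accompanies it. In this paper we determine where each of these problems actually becomes tractable.

We consider networks without default costs that are *regular*, meaning that every bank has positive funds. Finding any solution is already hard [10, 17], so we separate selection from search by giving the algorithm one solution in advance. This only strengthens our lower bounds, while our upper bounds rely on it.

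Our main result concerns a simple situation. All banks trade unit-weight contracts with one central counterparty, and a single bank has lost part of its funds. We are shown a solution in which everybody except the counterparty defaults. We prove that it is hard to tell whether this collapse is the only solution, or whether the damage can be limited to $k$ banks. Neither side of the gap can be widened: some bank survives in every solution, and for constant $k$ the question can be answered in polynomial time.

This theorem and two further constructions give the following bounds. Here $k$ is any slowly growing function as defined in Section 5.1, for instance $\log^* n$.

| Objective | Achievable in polynomial time | Not achievable | Unless |
|---|---|---|---|
| MinDefault | $n/c$, for every constant $c$ | $n/k(n)$ | FPT = W[2] |
| MaxSurviving | $n-c$, for every constant $c$ | $n-k(n)$ | FPT = W[2] |
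| MinLeastPrefer | $n/2+1$ | $n/2-n^\epsilon$ | P = NP |
| MinUnpaid (unit weights, funds in $\frac14\mathbb Z$) | $20n^4$ | $cn^4$, for some $c>0$ | P = NP |
| MinDist (finitely many solutions) | $2^{O(n)}$ | $2^{cn}$, for some $c>0$ | P = NP |
| MaxPrefer, MaxPaid | none | any finite factor | P = NP |

The previous lower bound was $n^{1-\epsilon}$ in every row. All our lower bounds hold with unit weights. For the first two rows we also obtain the optimal trade-off between running time and approximation factor, up to a constant in the exponent, under the Exponential Time Hypothesis (ETH).

We end with the regulator's perspective. It is stated in [13] that a regular network has a unique solution if no cycle of its dependency graph contains a short position. We give a counterexample on three banks. We then show that minimizing defaults remains hard under both restrictions together, even with unit weights.

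## 2 Related Work

Clearing with simple debts goes back to Eisenberg and Noe [8]. Schuldenzucker, Seuken and Battiston [16, 17] added CDSs. They showed that finding an approximate solution is PPAD-complete, and that it is NP-hard to decide whether a given bank can default. Ioannidis, de Keijzer and Ventre proved that exact clearing is FIXP-complete [10], and gave an exponential-time method for linear objectives when all CDSs have a central, well-funded writer [11]. Recent work studies how small an error in the clearing equations can be reached efficiently [12], with sharp thresholds due to Čertík [4]. Those thresholds concern finding some approximate solution, rather than the quality of a selected exact one.

The objectives we study are those of Papp and Wattenhofer [13], and we reuse their idea of attaching many banks to an indicator to enlarge a gap. We omit their three equity objectives, since their reductions separate zero from a positive value and so already exclude every finite factor.

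The closest later work is by Dohn, Hansen and Klinkby [6]. They prove that it is $\exists\mathbb R$-complete to decide whether a given bank can *survive*. Combined with the padding of [13], this already gives $\exists\mathbb R$-hardness for MinDefault at the factor $n^{1-\epsilon}$, so the new content of our $\exists\mathbb R$ result is the extreme gap and the restricted networks. They leave open the complexity of deciding whether a given bank can *default*, which we settle in Corollary 6.

Some of our ideas come from other areas. A reduction with one bad equilibrium that always exists, and further equilibria only for satisfying assignments, was given for games by Conitzer and Sandholm [5]. Splitting variables into blocks is a standard way to derive running time bounds [14]. Trade-offs between time and approximation are studied for graph problems in [3].

## 3 Model definition

### 3.1 Banks and contracts

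We use the model of [13] without default costs. There are $n$ banks, and bank $v$ has funds $e_v$. A debt from $u$ to $v$ has weight $\delta_{u,v}$. A CDS *written* by $u$ and *held* by $v$ *on* a reference bank $w$ has weight $\delta^w_{u,v}$. The banks in a contract are distinct, and all numbers are nonnegative rationals. A network is *regular* if all $e_v>0$, and *unit-weight* if all nonzero weights equal 1.

### 3.2 Assets and liabilities

Given recovery rates $r\in[0,1]^n$, we call $d_v=1-r_v$ the *deficit* of $v$. Liabilities and assets are

$$l_{u,v}=\delta_{u,v}+\sum_w\delta^w_{u,v}d_w,\qquad l_u=\sum_v l_{u,v},\qquad a_v=e_v+\sum_u r_u\,l_{u,v}.$$

In a regular network, $r$ is a *solution* if every bank $v$ satisfies

$$\big(r_v=1\text{ and }a_v\ge l_v\big)\quad\text{or}\quad\big(0\le r_v<1\text{ and }a_v=r_vl_v\big).\tag{1}$$

In the first case $v$ is *solvent*, and in the second it *defaults*. The solution set $S$ consists of the fixed points of the continuous map $r\mapsto(a_v/\max(a_v,l_v))_v$, so it is nonempty and compact. We write $\mathbf 1$ for the vector in which every recovery rate is 1.

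The *equity* of $v$ is $q_v=\max(a_v-l_v,0)$. Payments cancel in the sum, so $\sum_vq_v=\sum_ve_v>0$ in every solution. In particular, some bank is always solvent.

### 3.3 Objectives

We study the following problems from [13].

- **MinDefault** and **MaxSurviving** count the defaulting and the solvent banks.
- **MinUnpaid** minimizes $\sum_vd_vl_v$, and **MaxPaid** maximizes $\sum_vr_vl_v$.
- **MaxPrefer** counts the banks whose equity attains its maximum over $S$. **MinLeastPrefer** counts those whose equity attains its minimum.
- **MinDist**, defined when $S$ is finite, minimizes $\mathrm{cent}(r)=\frac1{|S|}\sum_{r'\in S}\|r-r'\|_1$.

The input is always a regular network together with one rational solution. A $\rho$-approximation returns a solution, possibly with algebraic entries, whose value is at most $\rho\cdot\mathrm{OPT}$ (at least $\mathrm{OPT}/\rho$ when maximizing). Our lower bounds hold even if only the set of defaulting banks has to be returned.

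## 4 Properties of the solution space

**Stars.** A *star* consists of a *hub* and *leaves*. The hub is a party to every contract, and debts run only from leaves to the hub. The funds of the hub are one more than the total weight it writes, so it never defaults.

When describing stars, we use the same symbol for a leaf and its deficit. Let $P$ and $Q$ be linear forms in the other leaves, with nonnegative integer coefficients. A leaf *writes $P$* and *holds $Q$* if these coefficients are the weights of the CDSs it writes and holds. A *standard leaf* $v=\langle P\mid Q\rangle$ also has funds 1 and a unit debt. Its clearing condition is

$$v=\frac{\max(P-Q,\,0)}{1+P}.\tag{2}$$

Integer weights are only a convenience.

**Lemma 1.** *Consider a star whose debts have unit weight and whose CDS weights are integers of size at most $\mu$. Replacing each leaf by $\mu$ copies gives a unit-weight star with the same solutions, each copy having the deficit of its original. A leaf that is only referenced with weight 1 need not be copied.*

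*Proof.* Give each copy the funds and debt of its original. Replace each CDS of weight $j$ on $w$ by unit CDSs on the first $j$ copies of $w$. Copies of one leaf have identical assets and liabilities, so their deficits agree in every solution. On such vectors the new clearing conditions are the old ones. ∎

**Switches and dials.** We need one gadget for a binary choice and one for a continuous choice. A *switch* $x$ consists of the two leaves

$$x=\langle 2x'\mid0\rangle,\qquad x'=\langle2x\mid0\rangle.$$

A *dial* $x$ consists of the four leaves

$$u=\langle x\mid0\rangle,\quad v=\langle3u\mid0\rangle,\quad w=\langle3u\mid2x\rangle,\quad x=\langle2v\mid5w\rangle.$$

Unlike the continuous gadgets of [6, 13], the dial has no bank without funds.

**Lemma 2.** *A switch has exactly two solutions: $x=x'=0$ ("off") and $x=x'=\frac12$ ("on"). A dial has exactly one solution for each $x\in[0,\frac12]$ and no others, and all its deficits are at most $3x$.*

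*Proof.* For the switch, (2) gives $x=4x/(1+6x)$, whose roots are $0$ and $\frac12$. For the dial, (2) gives

$$u=\frac{x}{1+x},\qquad v=\frac{3x}{1+4x},\qquad w=\frac{x\max(1-2x,0)}{1+4x}.$$

If $x\le\frac12$, then $2v-5w=x(1+10x)/(1+4x)=x(1+2v)$, so the condition for $x$ holds. If $x>\frac12$, then $w=0$ and the condition reads $x=6x/(1+10x)$, which is false. ∎

**Removing unwanted solutions.** A *guard for $P\le Q$* is a new leaf $\langle P\mid Q\rangle$. It does not affect the other leaves, and it is solvent exactly when $P\le Q$. An equation is guarded by two such leaves. We call a solution *guarded* if all guards are solvent.

The *shocked leaf* $o$ has funds $\frac14$ and a unit debt, and it neither writes nor holds a CDS. Its deficit is always $\frac34$. A *shocked star* is a unit-weight star whose leaves are $o$ and standard leaves. Its *collapse* is the vector in which every leaf has deficit $\frac34$ and the hub is solvent.

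Guards only observe violations. The next lemma, our main tool, replaces all violating solutions by a single known one.

**Lemma 3.** *Let $G$ be a shocked star with $p$ leaves, including at least one guard, and let $n\ge9p$. In time polynomial in $n$ we can build a shocked star on $n$ banks whose solutions are exactly*

- *the collapse, and*
- *the guarded solutions of $G$, with all new banks solvent.*

*Proof.* Add $m=n-p-1\ge8p-1$ *alarm banks*

$$z_j=\langle z_{j-1}+z_{j-2}+z_{j-3}+c_j\mid0\rangle,$$

with indices modulo $m$. Here each $c_j$ is a guard, and every guard is used at least once.

Next, suppose an old leaf $v\ne o$ holds $A_0$ and writes $L_0$ CDSs. Put $A=A_0+L_0\le2p-2$. Let $v$ hold $L_0$ further CDSs on distinct alarm banks, and write $4(A+1)-L_0$ further CDSs on distinct alarm banks. There are enough alarm banks, since $4(A+1)\le8p-4$.

Now every leaf $v\neq o$ holds some number $A$ of CDSs and writes $4(A+1)$, of which at least $3(A+1)$ are on alarm banks. For an alarm bank, $A=0$. Writing $v=\langle P\mid Q\rangle$, its clearing condition is $r_v=\min\big(1,\frac{1+Q}{1+P}\big)$, and

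$$\frac{1+Q}{1+P}-\frac14=\frac{4\big(Q-\frac34A\big)-\big(P-3(A+1)\big)}{4(1+P)}.\tag{3}$$

The numerator vanishes at the collapse, so the collapse is a solution.

Consider a solution in which all alarm banks are solvent. By (2), all guards are solvent. The CDSs added to old leaves carry no liability, so we have a guarded solution of $G$. Conversely, every guarded solution extends in this way.

It remains to consider a solution in which some alarm bank defaults. Then its successor defaults, and hence all of them do. The least alarm deficit $t>0$ satisfies $t\ge3t/(1+3t)$, so $t\ge\frac23$. Every leaf other than $o$ therefore has $1+P\ge2A+3$.

Let $\eta$ be the largest value of $|r_v-\frac14|$ over all leaves. If $\eta>0$, it is attained at some $v\ne o$. Truncation at 1 does not increase the distance to $\frac14$, so (3) gives

$$\eta\le\frac{4A\eta+4(A+1)\eta}{4(2A+3)}=\frac{2A+1}{2A+3}\,\eta<\eta.$$

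This is impossible. Thus $\eta=0$, and the solution is the collapse. ∎

**Solutions with few defaults.** For upper bounds we use the following theorem of Basu, Pollack and Roy [2]. Given $m\ge j$ rational polynomials of degree at most 2 in $j$ variables, one can compute $(2m/j)^{O(j)}$ algebraic points that meet every connected component of every realizable sign condition, together with the signs at these points. The time is $(2m/j)^{O(j)}$ times a polynomial in the input length.

**Lemma 4.** *In a regular network, for $1\le k\le n/4$, we can find a solution with the fewest defaults, or report that every solution has more than $k$, in time $(n/k)^{O(k)}$ times a polynomial in the input length. Moreover, if $S$ is finite, then $|S|\le2^{O(n)}$.*

*Proof.* By (1), the signs of the $3n$ polynomials $r_v$, $1-r_v$ and $a_v-r_vl_v$ determine whether $r$ is a solution and which banks default. These polynomials have degree at most 2. For each of the $\binom nk\le(en/k)^k$ sets of $k$ banks, fix $r_v=1$ outside the set and apply the theorem with $j=k$. This finds every default set of size at most $k$.

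If $S$ is finite, each solution is a connected component of a sign condition. The case $j=n$ then bounds $|S|$. ∎

## 5 Finding the best solution

### 5.1 Containing a shock

We call $k:\mathbb N\to\mathbb N$ *slowly growing* if it is computable in time polynomial in $n$, unbounded, $o(n)$, and satisfies $k(n)\le k(n+1)\le k(n)+1$. We only consider $n$ large enough that $1\le k(n)\le n/4$.

In the problem **Contain**$(k)$ we are given a shocked star on $n$ banks in which the collapse is a solution. We must distinguish two cases:

- **Yes:** some solution has at most $k(n)$ defaults.
- **No:** the collapse, with its $n-1$ defaults, is the only solution.

**Theorem 5 (main theorem).**

1. *For every fixed $0<\epsilon<1$, Contain$(\lceil n^\epsilon\rceil)$ is $\exists\mathbb R$-hard, and in particular NP-hard.*
2. *For slowly growing $k$, Contain$(k)$ has no polynomial-time algorithm unless FPT = W[2].*
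3. *For slowly growing $k$, Contain$(k)$ has no $(n/k)^{o(k)}\mathrm{poly}(n)$-time algorithm unless ETH fails.*

By Lemma 4, the exponent in part 3 is optimal up to a constant.

*Proof of part 1.* The problem ETR-INV asks whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1].

Take the leaf $o$, a switch $h$, and a guard for $o\le2h$. Every guarded solution has $h=\frac12$. For each variable $X$, add a dial $x$ and a leaf $x^*=\langle6x\mid0\rangle$. We read $X=\frac12+3x$, which ranges over $[\frac12,2]$. By (2), $1/X=2-2x^*$. The three kinds of equations thus become

$$3x=h,\qquad h+3x+3y=3z,\qquad 3y+2x^*=3h,$$

and we guard each of them. A guarded solution exists exactly if the system is solvable.

Lemma 1 turns this network into a shocked star with $p$ leaves. Apply Lemma 3 with $n=\max(9p,\,p^{\lceil1/\epsilon\rceil})$. If the system is solvable, some solution has at most $p\le n^\epsilon$ defaults. Otherwise the collapse is the only solution. ∎

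*Proof of part 2.* In Hitting Set we are given a family $\mathcal F$ of subsets of a set $X$ and an integer $g\le|X|$. The question is whether some set of at most $g$ elements meets every member of $\mathcal F$. This is W[2]-hard with parameter $g$ [7].

Take $o$, a switch for each $x\in X$, and $g$ further switches $y_1,\dots,y_g$. Add guards for

$$\sum_{x\in X}x\le\sum_{i=1}^gy_i\qquad\text{and}\qquad o\le2\sum_{x\in F}x\quad(F\in\mathcal F).$$

A guarded solution exists exactly if there is a hitting set of size at most $g$. In a guarded solution, at most $2g$ switches are on.

Apply Lemma 1 with $\mu=2$, and call the result the *hitting set star*. It has $p=O(|X|+|\mathcal F|)$ leaves, and each guarded solution has at most $8g+1$ defaults. Now apply Lemma 3 with the least $n\ge9p$ for which $k(n)\ge8g+1$. This gives an equivalent instance of Contain$(k)$ with $n\le9p+f(g)$, for a computable function $f$. A polynomial-time algorithm would therefore put Hitting Set in FPT. ∎

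*Proof of part 3.* Under ETH, satisfiability of 3-CNF formulas with at most $N$ variables and at most $N$ clauses cannot be decided in time $2^{o(N)}$ [9]. Define

$$g(n)=\lfloor(k(n)-1)/8\rfloor,\qquad\tau(n)=\lfloor\tfrac12\log_2(n/k(n))\rfloor.$$

Both functions tend to infinity, and both increase by at most 1 in each step. Given a formula, take the least $n$ with $g\tau\ge N$. For large $N$, minimality gives $g\tau<4N$. Hence

$$k\log(n/k)=\Theta(N),\qquad\log n=\log k+\log(n/k)=o(N).$$

Split the variables into $g$ blocks of size $\tau$, adding unused variables if necessary. Let $X$ consist of all pairs of a block and an assignment to it. For each block, $\mathcal F$ contains the set of its pairs. For each clause, $\mathcal F$ contains the set of pairs that satisfy it. A hitting set of size at most $g$ picks exactly one pair per block, so one exists exactly if the formula is satisfiable.

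We have $|X|=g2^\tau\le\sqrt{nk}$ and $|\mathcal F|\le g+g\tau\le2|X|$. So the hitting set star has $o(n)$ leaves, and Lemma 3 applies with this $n$. Since $8g+1\le k$, the result is an equivalent instance of Contain$(k)$. Building it and running the assumed algorithm takes time $2^{o(N)}$. ∎

**Corollary 6.** *In regular unit-weight stars, it is $\exists\mathbb R$-complete to decide whether there is a solution other than a given one. It is also $\exists\mathbb R$-complete to decide whether a given bank defaults in some solution.*

*Proof.* Membership follows from (1). The first problem is hard by part 1 of Theorem 5. For the second, extend that construction by a leaf with funds $\frac14$ and a unit debt, which holds a unit CDS on an alarm bank. This leaf is solvent in the collapse and defaults in every other solution. ∎

### 5.2 Counting defaults and survivors

**Theorem 7.** *Consider approximating MinDefault within $n/k$, or MaxSurviving within $n-k$, in a regular network with a given solution.*

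*For $1\le k\le n/4$, both tasks can be solved in time $(n/k)^{O(k)}$ times a polynomial in the input length. Conversely, all three lower bounds of Theorem 5 hold for both tasks, for the same functions $k$ and even in shocked stars.*

*Proof.* Run the algorithm of Lemma 4. If it finds a solution, that solution is optimal for both objectives. Otherwise every solution has more than $k$ defaults and fewer than $n-k$ survivors. The given solution has fewer than $n$ defaults and at least one survivor, so we return it.

For the converse, let $k'=\lfloor k/2\rfloor$, which is also slowly growing. Run either approximation on an instance of Contain$(k')$, supplying the collapse. In the Yes case, the output has at most $(n/k)k'<n-1$ defaults, or at least $(n-k')/(n-k)>1$ survivors, respectively. So the output is the collapse exactly in the No case. For part 1, note that $k'\ge\lceil n^{\epsilon/2}\rceil$ for large $n$. ∎

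It is natural that an assumption stronger than P ≠ NP appears here. The factor $n/\log n$ is achievable in quasi-polynomial time, so it is not NP-hard unless all of NP can be solved in quasi-polynomial time.

### 5.3 Unpaid debt and representative solutions

The next two objectives depend on the size of the deficits. We exploit this by evaluating a formula with very small deficits. The following lemma is proved in Appendix A.

**Lemma 8.** *Let $\phi$ be a 3-CNF formula with $N$ variables and at most $N$ clauses. In polynomial time we can build a unit-weight star with $\Theta(N)$ standard leaves, including guards and a leaf $\lambda_0$, in which each leaf is a party to $O(1)$ contracts and the following hold.*

1. *The vector $\mathbf 1$ is a solution, and every solution has $\lambda_0\le\frac12$.*
2. *For each $\lambda\in(0,\frac12]$, the guarded solutions with $\lambda_0=\lambda$ are in bijection with the satisfying assignments of $\phi$.*
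3. *In each of these solutions the deficits sum to $O(\lambda)$. Any two with the same $\lambda$ are at $\ell_1$-distance $O(N2^{-N})$.*

**Theorem 9.** *In regular unit-weight networks whose funds are multiples of $\frac14$, with a solution given, MinUnpaid has a polynomial-time $20n^4$-approximation. For some $c>0$, a $cn^4$-approximation is NP-hard.*

*Proof.* If $\mathbf 1$ is a solution, we return it. Otherwise some bank $v$ has $l_v(\mathbf 1)-a_v(\mathbf 1)\ge\frac14$. Let $U$ be the unpaid debt in any solution. A defaulting bank $w$ has $l_w>e_w\ge\frac14$, so $\sum_wd_w\le4U$. Therefore

$$U\ge l_v-a_v\ge\tfrac14-n\sum_wd_w\ge\tfrac14-4nU,$$

which gives $U\ge1/(20n)$. Total liabilities never exceed $n^3$, so the given solution is a $20n^4$-approximation.

For hardness, take the star of Lemma 8 and let $m$ be its number of leaves. Add the following banks, so that $n=4m+2$:

- a bank $o'$ with funds $\frac14$ and a unit debt to the hub;
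- $m$ *insurers* with funds 1, each writing a unit CDS to $o'$ on $\lambda_0$;
- $m$ alarm banks $z_j=\langle z_{j-1}+z_{j-2}+z_{j-3}+c_j+o'\mid0\rangle$, with indices modulo $m$, where the $c_j$ run through all guards;
- $m$ *speculators* with funds 1, each writing a unit CDS to every insurer on every alarm bank.

The insurers are always solvent, and the old leaves are not affected. We supply the solution in which the old leaves are solvent, $o'$ and the alarm banks have deficit $\frac34$, and the speculators have recovery rate $4/(3m^2)$.

As in Lemma 3, if one alarm bank defaults, then all have deficit at least $\frac23$. The speculators then leave at least $m(\frac23m^2-1)=\Omega(n^3)$ unpaid. If no alarm bank defaults, then $o'$ and all guards are solvent. In that case $\lambda_0>0$, so $\phi$ is satisfiable.

Conversely, if $\phi$ is satisfiable, take a guarded solution with $\lambda_0=3/(4m)$. It extends to a solution in which all new banks are solvent, and its unpaid debt is $O(1/n)$. For small $c$, a $cn^4$-approximation thus keeps the alarm banks solvent exactly if $\phi$ is satisfiable. ∎

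**Theorem 10.** *In regular networks with finitely many solutions, every solution is a $2^{O(n)}$-approximation for MinDist. For some $c>0$, a $2^{cn}$-approximation is NP-hard, even in shocked stars with a solution given.*

*Proof.* Let $r^*$ be optimal. For every solution $r$,

$$\mathrm{cent}(r)\le\|r-r^*\|_1+\mathrm{cent}(r^*)\le(|S|+1)\,\mathrm{cent}(r^*).$$

Lemma 4 now gives the upper bound.

For hardness, pad $\phi$ so that at least half of its $N$ variables are unused. To the star of Lemma 8, add $o$, a switch $h$, and guards for $o\le2h$ and $h\le\lambda_0$. Guarded solutions then have $h=\lambda_0=\frac12$. Apply Lemma 1, and then Lemma 3 with $n=9p=\Theta(N)$. The solutions are the collapse and one solution per satisfying assignment.

If $\phi$ is satisfiable, there are at least $2^{N/2}$ solutions of the second kind. Each has centrality at most $O(N2^{-N})+n2^{-N/2}$. Each is at distance at least $\frac34$ from the collapse, whose centrality is therefore at least $\frac38$. For small $c$ and large $N$, a $2^{cn}$-approximation returns the collapse exactly if $\phi$ is unsatisfiable. ∎

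### 5.4 Payments and preferences

For the remaining objectives we reverse the picture: the known solution is $\mathbf 1$, and a crisis may be hidden behind it. The constructions in this subsection use reference banks that owe no simple debt. The model of [13] allows this, while that of [17] does not.

Call a CNF formula *symmetric* if the complement of every satisfying assignment also satisfies it. Satisfiability remains NP-hard for such formulas, since they can express Not-All-Equal 3-SAT [15]. The next lemma is also proved in Appendix A.

**Lemma 11.** *From a symmetric formula $\phi$ we can build, in polynomial time, a regular unit-weight star $L_\phi$ that has no simple debts and has a leaf $b$ with the following properties.*

1. *If $\phi$ is unsatisfiable, no leaf defaults in any solution. This remains true if every leaf receives the same additional nonnegative income.*
2. *If $\phi$ is satisfiable, then for every leaf there is a solution in which that leaf defaults and $b\ge\frac34$.*

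Without simple debts, $\mathbf 1$ is a solution in which no payments are made. We supply this solution in the reductions below.

**Theorem 12.** *MaxPaid and MaxPrefer are NP-hard to approximate within any finite factor, even in regular unit-weight stars with a solution given.*

*Proof.* In $L_\phi$, every solution other than $\mathbf 1$ has positive payments, since a defaulting bank pays out its funds. So an approximation for MaxPaid returns $\mathbf 1$ exactly if $\phi$ is unsatisfiable.

For MaxPrefer, take two copies of $L_\phi$ with a common hub and special leaves $b_1,b_2$. Every leaf of the first copy holds a further unit CDS on $b_2$, and every leaf of the second holds one on $b_1$. Let $T$ be the number of CDSs now held by leaves. Add $2T$ *traders* with funds 1 and no debt, each writing $b_1$ and holding $b_2$. The traders never default.

If $\phi$ is unsatisfiable, $\mathbf 1$ is the only solution. If $\phi$ is satisfiable, the following two solutions exist.

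- The second copy is solvent and $b_1\ge\frac34$. Every leaf of the second copy has more equity than in $\mathbf 1$. So does the hub, which collects at least $\frac32T$ and pays at most $T$.
- The first copy is solvent and $b_2\ge\frac34$. Every leaf of the first copy and every trader has more equity than in $\mathbf 1$.

Thus $\mathbf 1$ has value 0. The optimum is at least 1 because $S$ is compact, so an approximation cannot return $\mathbf 1$. ∎

**Theorem 13.** *In regular networks with a solution given, MinLeastPrefer has a polynomial-time $(n/2+1)$-approximation. For every fixed $0<\epsilon<1$, an $(n/2-n^\epsilon)$-approximation is NP-hard, even in unit-weight stars.*

*Proof.* A defaulting bank has equity 0, so the value of a solution is at least its number of defaults. If $w$ is the only bank in default, then $a_w$ and $l_w$ are the same as at $\mathbf 1$, which determines $r_w$. We can therefore list the set $F$ of solutions with at most one default. Moreover, $\mathbf 1\in F$ implies $F=\{\mathbf 1\}$.

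If $F$ is empty, we return the given solution. Otherwise, for $r\in F$, let $T_r$ be the set of banks whose equity in $r$ is minimal over $F$. We return an $r\in F$ with the smallest $|T_r|$.

If $\mathrm{OPT}\ge2$, every solution is within a factor $n/2$. If $\mathrm{OPT}=0$, then $F=\{\mathbf 1\}$ and our answer is optimal. If $\mathrm{OPT}=1$, an optimal solution $r^*$ lies in $F$. Every bank counted for $r$ lies in $T_r$, and if it also lies in $T_{r^*}$, then it is counted for $r^*$. So $r$ has value at most $1+|T_r\setminus T_{r^*}|$. This is at most $1+n/2$, because $|T_r\setminus T_{r^*}|\le|T_{r^*}\setminus T_r|$.

For hardness, start from $L_\phi$ with its $p$ leaves. Add two pairs of leaves, $y,y'$ and $z,z'$. Each has funds $\frac14$ and no debt, and writes a unit CDS on its partner. If one member of a pair defaults, both do, and then $yy'=y-\frac14=y'-\frac14$. So each pair has deficits $(0,0)$ or $(\frac12,\frac12)$, which we again call off and on.

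Let every leaf of $L_\phi$ hold a unit CDS on $y$. Add $m\ge2$ *bystanders* with funds 1 and no debt, each writing $b$ and holding $y+z$. They never default. Each setting of the two pairs gives a solution with $L_\phi$ solvent. Among these four solutions, turning $z$ on changes the equity of the hub by $\frac12-\frac m2<0$.

Consider the one in which only $y$ is on. The hub, $z$ and $z'$ are worse off when both pairs are on. The bystanders and the leaves of $L_\phi$ are worse off in $\mathbf 1$. So this solution has value 2.

If $\phi$ is unsatisfiable, the bystanders never pay anything, so $\mathbf 1$ has value at least $m$. If $\phi$ is satisfiable, then $\mathbf 1$ has value 0. Indeed, each bystander loses money in a solution with $b>0$ and both pairs off, each other leaf defaults in some solution, and the hub loses money when $z$ is on. All other solutions contain a default and so have positive value.

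An approximation with factor below $m/2$ thus returns $\mathbf 1$ exactly if $\phi$ is satisfiable. Since $n=m+p+5$, a polynomially large $m$ gives $n/2-n^\epsilon<m/2$. ∎

## 6 Restricted financial networks

Our lower bounds already combine two of the restrictions studied in [13], unit weights and regularity. The third is defined through the *dependency graph* [13, 16].

This graph has a green edge from $u$ to $v$ if $u$ has a contract towards $v$, or if $v$ writes a CDS on $u$. It has a red edge from $w$ to $v$ if the CDSs that $v$ holds on $w$ outweigh the debt from $w$ to $v$. A network is an *RFC system* if no directed cycle contains a red edge.

### 6.1 Combined restrictions do not give a unique solution

Section 6.4 of [13] states that every regular RFC system has a unique solution. This statement does not hold.

**Lemma 14.** *There is a regular RFC system on three banks with two solutions.*

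*Proof.* Take a single switch and its hub. All three banks have funds 1. Both red edges end at the hub, which has no outgoing edge, so this is an RFC system. It has two solutions by Lemma 2. ∎

The argument in [13] treats each strongly connected component as a network without red edges. However, a component may write uncovered CDSs to banks outside it. The red edges then leave the component, while the liabilities still act inside it.

### 6.2 Hardness under all three restrictions

**Theorem 15.** *In regular unit-weight RFC systems with a solution given, MinDefault and MaxSurviving are NP-hard to approximate within $n^{1-\epsilon}$, for every fixed $0<\epsilon<1$. For slowly growing $k$, MinDefault in these systems has no $(n/k)$-approximation in polynomial time unless FPT = W[2], and none in time $(n/k)^{o(k)}\mathrm{poly}(n)$ unless ETH fails.*

*Proof.* Take the hitting set star, with $p$ leaves and guard set $C$, and let $n\ge9p$. Instead of applying Lemma 3, add $n-p-2\ge n/2$ *observers* $\langle\sum_{c\in C}c\mid0\rangle$. Then split the hub in two. A source $s$ keeps its funds and writes its contracts, and a sink $t$ with funds 1 holds its contracts. No clearing condition of a leaf changes.

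Arrange the banks in five layers: the switches and $o$, then $s$, the guards, the observers, and $t$. Every edge of the dependency graph goes to a later layer, except for green edges inside a switch. So the network is an RFC system. Turning all switches off determines a rational solution, which we supply.

If a hitting set of size at most $g$ exists, some solution has at most $8g+1\le p$ defaults. Otherwise some guard defaults in every solution, and hence so does every observer. There are then at least $n/2$ defaults and at most $p+2$ survivors.

Hitting Set is NP-hard, so choosing $n$ with $n^\epsilon>2(p+2)$ proves the first claim. For the second, choose $n$ as in parts 2 and 3 of Theorem 5, using the function $\lfloor k/3\rfloor$. If a hitting set exists, an $(n/k)$-approximation returns at most $n/3$ defaults, which separates the two cases. ∎

Together with Theorem 7, this shows that imposing all three restrictions leaves the approximation threshold of MinDefault at $\Theta(n)$, unless FPT = W[2].

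## Appendix A: Details of the formula gadgets

### A.1 Proof of Lemma 8

Take dials $\lambda_0,\dots,\lambda_N$, and guard the equations $\lambda_j=2\lambda_{j+1}$. For each variable, take two dials $x$ and $\bar x$, one per literal, and the leaves

$$x^+=\langle x\mid0\rangle,\qquad x^-=\langle x\mid\bar x\rangle.$$

Guard the conditions $x+\bar x=\lambda_N$ and $x^+\le x^-$. For each clause, guard the condition that the sum of its literals is at least $\lambda_N$.

All leaves are standard, so (2) shows that $\mathbf 1$ is a solution. Lemma 2 gives $\lambda_0\le\frac12$.

Fix $\lambda_0=\lambda>0$. The guards force $\lambda_j=2^{-j}\lambda$. By (2), the condition $x^+\le x^-$ means $x\le\max(x-\bar x,0)$, which holds exactly if $x=0$ or $\bar x=0$. So one literal of each variable equals $\lambda_N$ and the other equals 0. Reading $\lambda_N$ as true, the clause guards say that $\phi$ is satisfied. The dial values determine all other leaves, which gives the bijection.

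The dials $\lambda_j$ have total deficit $O(\sum_j2^{-j}\lambda)=O(\lambda)$, and they do not depend on the assignment. Each of the other $O(N)$ leaves has deficit at most $3\cdot2^{-N}\lambda$. This proves the third property. Finally, Lemma 1 with $\mu=5$ gives unit weights and changes all bounds by constant factors only. ∎

### A.2 Proof of Lemma 11

We may assume that $\phi$ has $M\ge2$ clauses. We use the following leaves, none of which has a debt. Here $\bar x$ denotes the complement of the literal $x$.

| Leaf | Funds | Writes | Holds |
|---|---|---|---|
| $x$, for each literal | $1$ | $12x'$ | $12\bar x'$ |
| $x'$, for each literal | $1$ | $x+b$ | $0$ |
| $c$, for each clause | $1$ | $4M\sum_{x\in c}x$ | $0$ |
| $w$ | $M-1$ | $\sum_c c$ | $0$ |
| $b$ | $1$ | $6Mw$ | $0$ |

Deficits are at most 1. Hence the following implications hold in every solution, whatever additional income the leaves receive.

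- If $x'$ defaults, then $b$ defaults.
- If $x$ defaults, then $x'>\bar x'$. In particular $x'$ defaults and $\bar x$ does not.
- If a clause defaults, then one of its literals defaults.
- If $w$ defaults, then all clauses default.
- If $b$ defaults, then $w$ defaults.

So any default implies that $b$ defaults, and then every clause contains a defaulting literal. No two defaulting literals are complementary, so $\phi$ is satisfiable. This proves the first property.

For the second, fix a satisfying assignment. Consider the box of deficit vectors given by

- $x\ge\frac34$ and $x'\ge\frac13$ for true literals,
- $x=x'=0$ for false literals,
- $c\ge1-\frac1{3M}$ for all clauses, $w\ge\frac2{3M}$, and $b\ge\frac34$.

The clearing map sends this box into itself. For a false literal, $x$ owes nothing and $x'$ owes at most 1, so both stay solvent. Every other leaf receives no payment, so its new deficit is $1-e_v/l_v$. The liabilities are at least $4$ for a true $x$, $\frac32$ for the corresponding $x'$, $3M$ for a clause, $M-\frac13$ for $w$, and $4$ for $b$. These values give the lower bounds that define the box.

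By Brouwer's theorem, the box contains a solution. In it, every leaf defaults except those of false literals. Since $\phi$ is symmetric, the complementary assignment gives a solution in which those leaves default.

Finally, apply Lemma 1 with $\mu=6M$, and let $b$ denote any one of its copies. Copies that receive the same additional income still have equal deficits, so both properties are preserved. ∎
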